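\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.4cm]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\e}{{\rm e}}
\newcommand{\dd}{\,{\rm d}}

\begin{document}

\title{Extremal service times in finite customer-pool queues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A single server handles $k$ initial customers and a finite pool of later arrivals. Among the service-time distributions on a bounded interval with $s$ prescribed moments, which ones make the expected total waiting time smallest and largest? We study when the answer, for all $k$ and all pool sizes up to a given one, is the Markov--Krein pair of discrete distributions. Let the arrival rate be $\lambda_n$ while $n$ customers are still to come. For $s=2$ the property holds if and only if $\lambda_n$ is nondecreasing in $n$. It holds for every $s$ if $\lambda_n$ is a nonnegative combination of the $\binom nj$, $j\geqslant1$, and this condition is necessary if the property is to persist for the rates $\lambda_n+\theta n$ for all $\theta\geqslant0$. For i.i.d.\ arrival times with a continuous distribution, the property holds if and only if their tail function is $s$-monotone.
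\end{abstract}

\maketitle

\section{Introduction}

In a finite customer-pool queue, a single server starts with $k$ customers and receives $m$ more, after which the arrivals stop. The service times are i.i.d.\ copies of a random variable $B$. In the version of Boxma, Kella and Mandjes \cite{BKM}, the arrival rate is $\lambda_n$ as long as $n$ customers are still in the pool. In a second common version the arrival epochs are i.i.d. The two coincide when $\lambda_n=n\lambda$ and the epochs are exponential.

Our question is what the moments of $B$ say about delay in such a system. In the stationary M/G/1 queue two moments determine the mean waiting time, by the Pollaczek--Khinchine formula. The mean waiting times in \cite{BKM}, in contrast, involve the probabilities that arriving customers find the system empty, and these depend on the transform of $B$ at the points $\lambda_n$. So which service-time distribution is the worst one, and which is the best, when $s$ moments are given? We measure delay by the expected total waiting time of all customers. For $s=1$ the answer follows from convex ordering \cite{MS}. That tool does not help for $s\geqslant2$, since distinct distributions with the same mean and variance are never convexly ordered.

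Two lines of research are relevant. (i)~For finite pools there are scaling limits \cite{BHL,HJW} and transform solutions \cite{BKM,MR}, all for a given service-time distribution. We are not aware of sharp bounds based on two or more moments. (ii)~Extremal problems have a long history for stationary queues. The natural candidates are the two discrete distributions that the Markov--Krein theorem \cite{KS} attaches to a moment sequence. They are known to be extremal in models where the unknown distribution enters through one root of a transform equation, such as GI/M/1 \cite{Eck,W1}; see \cite{W2} for hyperexponential interarrival times. Gupta and Osogami \cite{GO} conjectured such bounds for further systems, and Y.~Chen and Whitt \cite{CW} applied Tchebycheff systems to GI/GI/1. The candidates can fail: van Leeuwaarden \cite{vL} recently disproved the conjectured two-point worst case for GI/GI/1 with two given moments. For finite pools we show that the matter is decided by the way in which the arrival stream dies out.

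Section \ref{sec:model} defines property $({\rm E}_s)$: the Markov--Krein distributions for $s$ moments on a bounded interval are extremal, for every $k$ and every pool size up to $m$. Section \ref{sec:two} proves that in the model of \cite{BKM} property $({\rm E}_2)$ holds if and only if $\lambda_1\leqslant\dots\leqslant\lambda_m$. The worst service time is then either $0$ or $\E B^2/\E B$, even without a bound on the support. Section \ref{sec:all} treats rates $\lambda_n=\sum_{j\geqslant1}a_j\binom nj$ with all $a_j\geqslant0$. For these we find an exact formula with nonnegative terms, and we prove that at a fixed mean the delay is monotone in the Laplace transform of $B$. This gives $({\rm E}_s)$ for every $s$. No other rates keep all these properties under the addition of an arbitrary linear term. Section \ref{sec:iid} treats i.i.d.\ arrival epochs with a continuous distribution, for which $({\rm E}_s)$ holds if and only if the tail function is $s$-monotone. Here the main tool is a recent theorem of W.~Chen \cite{Chen} on the spread of influence in networks. Section \ref{sec:spec} contains examples. One case is not fully settled: in the model of \cite{BKM} with a single fixed $s\geqslant3$, our necessary condition and our sufficient condition differ.

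\section{Model, notation, and the extremal property}\label{sec:model}

Service is in order of arrival. The service times are i.i.d., independent of the arrivals, and distributed as $B\geqslant0$, where $\E B<\infty$ and an atom at $0$ is allowed. Write $\beta(\alpha)=\E\,\e^{-\alpha B}$. We fix $m\in\mathbb N$. At time $0$ there are $k\in\mathbb N_0$ customers whose service has not begun, and $n\leqslant m$ customers arrive later according to one of two mechanisms.
\begin{itemize}
\item[$\circ$] {\em Model} (D), of pure-death type. While $r$ customers are in the pool, the next one arrives at rate $\lambda_r>0$. We put $\lambda_0=0$.
\item[$\circ$] {\em Model} (I). The arrival epochs are i.i.d.\ and finite, with a continuous tail function $G$ satisfying $G(0)=1$.
\end{itemize}
With $W_j$ the waiting time of the $j$-th customer, our object is
\[
w_{kn}(B):=\sum_{j=1}^{k+n}\E_{k,n}[W_j].
\]
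Adding $(k+n)\E B$ to it gives $\int_0^\infty\E_{k,n}[Z(t)]\dd t$, where $Z(t)$ is the number of customers present.

We use the Markov--Krein theorem in the following form \cite[Chs.\ II--III]{KS}. Let $s\in\mathbb N$, let $B$ take values in $[0,K]$, and let $\mathcal M$ be the set of distributions on $[0,K]$ with the same first $s$ moments as $B$. The {\em index} of a finitely supported distribution is its number of atoms, where atoms at $0$ and $K$ count one half. Unless $\mathcal M$ is a singleton, it has exactly two members of index $(s+1)/2$. One of them, $\overline B$, has an atom at $0$, and the other, $\underline B$, does not. For a singleton we put $\underline B=\overline B=B$. Then
\begin{equation}\label{MK}
\E\, h(\underline B)\leqslant \E\, h(B)\leqslant\E\, h(\overline B)\qquad\text{if $h\in C^{s+1}[0,K]$ and }(-1)^{s+1}h^{(s+1)}\geqslant0.
\end{equation}
We say that the arrival mechanism has {\em property} $({\rm E}_s)$ if
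\[
w_{kn}(\underline B)\leqslant w_{kn}(B)\leqslant w_{kn}(\overline B)
\]
for all $k\in\mathbb N_0$, $n\leqslant m$, $K>0$ and all $B$ with values in $[0,K]$. These bounds are then sharp, because $\underline B$ and $\overline B$ belong to $\mathcal M$.

To test this property, write $\nabla_\delta g(x):=g(x)-g(x+\delta)$. For $x\geqslant0$ and $\delta>0$, let $X_{\rm ev}$ and $X_{\rm od}$ put mass $2^{-s}\binom{s+1}{i}$ on $x+i\delta$, for the even and the odd $i\in\{0,\ldots,s+1\}$, respectively. Then
\begin{equation}\label{test}
\E\,h(X_{\rm ev})-\E\,h(X_{\rm od})=2^{-s}\,\nabla_\delta^{s+1}h(x),
\end{equation}
so the two share their first $s$ moments. With $K=x+(s+1)\delta$, the distribution of $X_{\rm od}$ has index $(s+1)/2$ and no atom at $0$. Hence $({\rm E}_s)$ implies
\begin{equation}\label{test2}
w_{kn}(X_{\rm od})\leqslant w_{kn}(X_{\rm ev}).
\end{equation}

We shall deduce $({\rm E}_s)$ from a comparison property. For $s\in\mathbb N\cup\{\infty\}$, a continuous $g:[0,\infty)\to[0,\infty)$ is {\em $s$-monotone} if $\nabla_{\delta_1}\cdots\nabla_{\delta_l}g\geqslant0$ for all finite $l\leqslant s$ and all $\delta_i\geqslant0$. Thus $2$-monotone means nonincreasing and convex, and $\infty$-monotone means completely monotone. Let $\mathcal H_s$ consist of the functions
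\[
h(x)=a+cx-\int_0^xg(y)\dd y,\qquad a\in\mathbb R,\quad g\text{ $s$-monotone},\quad c\geqslant g(0).
\]
This class is closed under the shifts $h\mapsto h(y+\cdot)$, $y\geqslant0$. Write $B\preceq_s\tilde B$ if $\E\,h(B)\leqslant\E\,h(\tilde B)$ for all $h\in\mathcal H_s$. {\em Property} $({\rm M}_s)$ states that, for all service times with a finite mean,
\[
B\preceq_s\tilde B\quad\Longrightarrow\quad w_{kn}(B)\leqslant w_{kn}(\tilde B)\quad\text{for all }k\in\mathbb N_0,\ n\leqslant m.
\]

Fix a smooth probability density $\kappa$ with compact support in $(0,1)$, and put $h_\varepsilon(x):=\int h(x+\varepsilon y)\kappa(y)\dd y$. If $h\in\mathcal H_s$ and $s<\infty$, then \eqref{MK} applies to $h_\varepsilon$. Letting $\varepsilon\downarrow0$ gives $\underline B\preceq_sB\preceq_s\overline B$. So $({\rm M}_s)$ implies $({\rm E}_s)$. Since $\mathcal H_\infty\subseteq\mathcal H_s$, property $({\rm M}_\infty)$ implies $({\rm E}_s)$ for every $s$.

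The order $\preceq_\infty$ can be read off from the transforms. Define
\[
\chi_B(\alpha):=\frac{\E\,\e^{-\alpha B}-1+\alpha\,\E B}{\alpha}=\E\int_0^B(1-\e^{-\alpha y})\dd y .
\]
By Bernstein's theorem a completely monotone function is a mixture of exponentials. Also, $\chi_B(\alpha)\to\E B$ as $\alpha\to\infty$. Therefore
\begin{equation}\label{chi}
B\preceq_\infty\tilde B\quad\Longleftrightarrow\quad\chi_B(\alpha)\leqslant\chi_{\tilde B}(\alpha)\text{ for all }\alpha>0.
\end{equation}
For equal means this says that the transform of $B$ lies below that of $\tilde B$.

\medskip

We now reduce $({\rm M}_s)$ to a statement about one busy period. Suppose that the workload is $x$, and that $n$ customers will arrive at times $t_1<\dots<t_n$ with service times $B_1,\ldots,B_n$. Put
\begin{equation}\label{idle}
I_j:=\max_{i\leqslant j}\,(t_i-B_1-\dots-B_{i-1}).
\end{equation}
The $j$-th arrival belongs to the current busy period if and only if $I_j\leqslant x$. By Lindley's recursion it waits $B_1+\dots+B_{j-1}-t_j+\max(x,I_j)$. Let
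\[
N_n(x):=\#\{j:I_j>x\},\qquad u_n(x):=\E\,N_n(x),
\]
so that $N_n(x)$ is the size of the pool when the workload first reaches $0$. The $I_j$ are positive and have no atoms, so $u_n$ is continuous and $u_n(0)=n$. The expected total waiting time $H_n(x)$ of the $n$ arrivals thus satisfies
\begin{equation}\label{H}
H_n(x)=H_n(0)+\int_0^x\big(n-u_n(y)\big)\dd y .
\end{equation}
(Such identities are familiar from the study of externalities in the M/G/1 queue \cite{JM}.) In particular $H_n\in\mathcal H_s$ whenever $u_n$ is $s$-monotone.

Assume that this is so for all $n\leqslant m$, and let $B\preceq_s\tilde B$. Change the service-time distributions from $B$ to $\tilde B$ one customer at a time, in order of service. When customer $j$ is changed, all later customers still have distribution $B$. Regard the conditional expected total waiting time as a function of the service time $x$ of customer $j$.
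\begin{itemize}
\item[$\circ$] If $j\leqslant k$, condition on the other initial service times, with sum $y$. The function is a constant plus $(k-j)x+H_n(y+x)$.
\item[$\circ$] If $j>k$, condition on the earlier service times and on the arrivals up to and including that of customer $j$, at time $t$ say. The function is a constant plus $H_{k+n-j}(W_j+x)$. In model (I) it is computed with the residual tail $G(t+\cdot)/G(t)$.
\end{itemize}
In both cases the function lies in $\mathcal H_s$, so the change does not decrease the expected total waiting time. This proves the following.

\begin{lemma}\label{lem:red}
Let $s\in\mathbb N\cup\{\infty\}$. Suppose that $u_1,\ldots,u_m$ are $s$-monotone for every $B$, and in model {\rm(I)} for every residual tail $G(t+\cdot)/G(t)$ with $G(t)>0$. Then $({\rm M}_s)$ holds.
\end{lemma}

\section{Two moments}\label{sec:two}

In this section and the next we work in model (D). We have $u_0=0$, and conditioning on the first arrival gives
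\begin{equation}\label{u}
u_n(x)=n\,\e^{-\lambda_nx}+\int_0^x\lambda_n\e^{-\lambda_n(x-y)}\,\E\,u_{n-1}(y+B)\dd y .
\end{equation}
Hence $u_n$ is continuously differentiable, and $u_n'(0)=-q_n$, where $q_0=0$ and
\[
q_n:=\lambda_n\big(n-\E\,u_{n-1}(B)\big).
\]
A workload that starts at $x+y$ first reaches $y$ at the moment when a workload starting at $x$ would reach $0$. By the strong Markov property, $u_n(x+y)=\E\,u_{N_n(x)}(y)$. Differentiating at $y=0$ yields
\begin{equation}\label{q}
-u_n'(x)=\E\,q_{N_n(x)} .
\end{equation}

Suppose that $\lambda_1\leqslant\dots\leqslant\lambda_m$. The factor $n-\E\,u_{n-1}(B)$ is the mean number served in a busy period that starts with one customer and a pool of size $n-1$. Write the interarrival times of this pool as $\xi_i/\lambda_{n-i}$, $i=1,\ldots,n-1$, with independent standard exponential $\xi_i$. Replacing $n$ by $n+1$ lengthens none of them and adds one customer at the end. By \eqref{idle}, the number served does not decrease. So $q_n$ is nondecreasing in $n$. As $N_n(x)$ is nonincreasing in $x$, \eqref{q} shows that $u_n$ is convex. It is also nonnegative and nonincreasing, and Lemma \ref{lem:red} gives $({\rm M}_2)$.

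\medskip

For the converse we use short service times, and here $s\in\mathbb N$ is arbitrary. On functions $f$ on $\{0,\ldots,m\}$ define
\[
(Af)(n):=\lambda_n\big(f(n)-f(n-1)\big),\qquad (Af)(0):=0,
\]
and let $\iota(n):=n$. Then $(\e^{-tA}\iota)(n)$ is the mean pool size at time $t$ when starting from $n$.

Let $\Omega(x_1,\ldots,x_{k+n})$ be the expected total waiting time given that the successive service times are $x_1,\ldots,x_{k+n}$. With the service times fixed, and $x'$ denoting that of the next arrival, the analogue of $H_n$ obeys
\[
H_n(x)=\e^{-\lambda_nx}H_{n-1}(x')+\int_0^x\lambda_n\e^{-\lambda_n(x-y)}\big(y+H_{n-1}(y+x')\big)\dd y .
\]
By induction, $\Omega$ is infinitely differentiable on $[0,\infty)^{k+n}$. Suppose that all service times except $x_i$ vanish, and let $r_i$ be the pool size when customer $i$ enters service. Thus $r_i=n$ for $i\leqslant k$, and $r_i=k+n-i$ otherwise. Then, for a constant $c$,
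\[
\Omega=c\,x_i-\int_0^{x_i}(\e^{-tA}\iota)(r_i)\dd t,\qquad\text{so that}\qquad(-1)^{s+1}\partial_i^{s+1}\Omega(0)=(A^s\iota)(r_i).
\]

Take the pair in \eqref{test} with $x=0$, and expand $\Omega$ around $0$ up to order $s+1$. By independence, a monomial whose exponents are all at most $s$ has the same mean under both service-time distributions. Only the monomials $x_i^{s+1}$ remain. By \eqref{test}, as $\delta\downarrow0$,
\[
w_{kn}(X_{\rm ev})-w_{kn}(X_{\rm od})=2^{-s}\delta^{s+1}\Big(k\,(A^s\iota)(n)+\sum_{r=0}^{n-1}(A^s\iota)(r)\Big)+O(\delta^{s+2}).
\]
Under $({\rm E}_s)$, \eqref{test2} shows that the bracket is nonnegative for every $k$. Dividing it by $k$ and letting $k\to\infty$, we obtain a necessary condition.

\begin{proposition}\label{prop:nec}
In model {\rm(D)}, property $({\rm E}_s)$ implies that $(A^s\iota)(n)\geqslant0$ for all $n\leqslant m$.
\end{proposition}

Since $(A^2\iota)(n)=\lambda_n(\lambda_n-\lambda_{n-1})$, the two arguments together prove our first main result.

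\begin{theorem}\label{thm:two}
In model {\rm(D)}, each of $({\rm E}_2)$ and $({\rm M}_2)$ is equivalent to $\lambda_1\leqslant\lambda_2\leqslant\dots\leqslant\lambda_m$.
\end{theorem}

\begin{remark}\label{rem:unb}
Under $({\rm M}_2)$, in either model, no bound on the support is needed. Let $\E B=b_1>0$ and $\E B^2=b_2<\infty$. Let $B^\star$ equal $b_2/b_1$ with probability $b_1^2/b_2$, and $0$ otherwise. For $h\in\mathcal H_2$, the function $h$ is convex and $\bar h(x):=\int_0^1h'(vx)\dd v$ is concave. Jensen's inequality, applied to $B$ and to its size-biased version, gives
\[
h(b_1)\leqslant\E\,h(B)=h(0)+\E[B\,\bar h(B)]\leqslant h(0)+b_1\bar h(b_2/b_1)=\E\,h(B^\star).
\]
Consequently
\[
w_{kn}(b_1)\leqslant w_{kn}(B)\leqslant w_{kn}(B^\star).
\]
The upper bound is attained. The lower bound is approached by $\underline B$ as $K\to\infty$. Indeed, the atoms of $\underline B$ are $K$ and $b_1-(b_2-b_1^2)/(K-b_1)$, so $\E|\underline B-b_1|\to0$, and the waiting times are Lipschitz functions of the service times.\hfill$\Diamond$
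\end{remark}

\section{Any number of moments}\label{sec:all}

Let the rates be distinct for the moment, and write $\beta_r:=\beta(\lambda_r)$. Define weights $\pi_{nr}$, for $1\leqslant r\leqslant n\leqslant m$, by
\begin{equation}\label{pi}
\pi_{nr}=\frac{\lambda_n\,\beta_r}{\lambda_n-\lambda_r}\,\pi_{n-1,r}\quad(r<n),\qquad\pi_{nn}=n-\sum_{r=1}^{n-1}\pi_{nr}.
\end{equation}
Induction in \eqref{u} gives
\begin{equation}\label{mix}
u_n(x)=\sum_{r=1}^n\pi_{nr}\,\e^{-\lambda_rx}.
\end{equation}
By \eqref{H}, $\E\,H_n(Y)=H_n(0)+\sum_r\pi_{nr}\chi_Y(\lambda_r)$ for any $Y\geqslant0$ with a finite mean. The first arrival at an empty system does not wait, so $H_n(0)=\E\,H_{n-1}(B)$. With $Y_k$ the sum of the $k$ initial service times, we conclude that
\begin{equation}\label{PK}
w_{km}(B)=\binom k2\E B+\sum_{n=1}^{m-1}\sum_{r=1}^n\pi_{nr}\,\chi_B(\lambda_r)+\sum_{r=1}^m\pi_{mr}\,\chi_{Y_k}(\lambda_r).
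\end{equation}

In general the weights have both signs. If they are nonnegative for every $B$, then \eqref{mix} and Lemma \ref{lem:red} give $({\rm M}_\infty)$. Any sequence of rates can be written uniquely as
\begin{equation}\label{a}
\lambda_n=\sum_{j=1}^ma_j\binom nj,\qquad n=0,\ldots,m,
\end{equation}
with $a_1=\lambda_1>0$. We show in three steps that the weights are nonnegative if all $a_j\geqslant0$. One may then think of each group of $j$ customers in the pool as releasing one of its members at rate $a_j$. Such rates are strictly increasing.

\medskip

{\em Step 1: eigenfunctions of $A$.} For any strictly increasing rates, define
\[
\phi_r(n):=\prod_{i=r+1}^n\frac{\lambda_i}{\lambda_i-\lambda_r}\quad(n\geqslant r),\qquad\phi_r(n):=0\quad(n<r).
\]
Then $A\phi_r=\lambda_r\phi_r$ and $\phi_r(r)=1$, and $\phi_0,\ldots,\phi_m$ form a basis. Let $c_r(f)$ be the coefficient of $\phi_r$ in $f$, so that $c_r(Af)=\lambda_rc_r(f)$. Put $e_i(n):=\binom ni$. Then $e_0=\phi_0$ and $e_1=\iota$. By triangularity, $c_r(e_r)=1$, and $c_r(e_i)=0$ for $i>r$.

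For $i,n\geqslant1$ we have $(Ae_i)(n)=\sum_ja_j\binom nj\binom{n-1}{i-1}$. The product $\binom nj\binom{n-1}{i-1}$ counts the pairs of sets $I,J\subseteq\{1,\ldots,n\}$ with $|I|=i$, $|J|=j$ and $\min J\in I$. Sorting these pairs by their union, we can write it as a nonnegative combination of the $\binom nt$ with $t\geqslant i$, with coefficients that do not depend on $n$. For $j=1$ only $t=i$ occurs. Therefore
\[
Ae_i=\lambda_ie_i+\sum_{t=i+1}^md_{ti}\,e_t,
\]
where each $d_{ti}$ is a fixed nonnegative combination of $a_2,\ldots,a_m$. The coefficient of $e_i$ is found by evaluating at $n=i$. From $(Ae_1)(n)=\lambda_n$ we see that $d_{t1}=a_t$. Applying $c_r$ gives
\begin{equation}\label{c}
(\lambda_r-\lambda_i)\,c_r(e_i)=\sum_{t=i+1}^rd_{ti}\,c_r(e_t),\qquad1\leqslant i<r.
\end{equation}

Now let all $a_j\geqslant0$. Downward induction on $i$ in \eqref{c} shows that all $c_r(e_i)\geqslant0$. Hence $\iota$ is a nonnegative combination of the $\phi_r$. The same holds for $n\mapsto y^n=\sum_i(y-1)^ie_i(n)$, for every $y\geqslant1$.

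\medskip

{\em Step 2: multiplication by $y^n$.} We claim that, for $y\geqslant1$ and each $p$, the function $n\mapsto y^n\phi_p(n)$ is a nonnegative combination of $\phi_p,\ldots,\phi_m$. This is clear for $p=m$. For $p<m$, consider the rates $\lambda_n^\circ:=\lambda_{p+n}-\lambda_p$, with $n\leqslant m-p$. By Vandermonde's identity $\binom{p+n}j=\sum_l\binom p{j-l}\binom nl$, they too have nonnegative coefficients in \eqref{a}. Let $\phi_r^\circ$ be their eigenfunctions. Step 1 gives $y^n=\sum_r\gamma_r\phi_r^\circ(n)$ with all $\gamma_r\geqslant0$. Cancelling factors in the products shows that
\[
\phi_p(p+n)\,\phi_r^\circ(n)=\phi_p(p+r)\,\phi_{p+r}(p+n).
\]
Consequently
\[
y^{p+n}\phi_p(p+n)=\sum_{r=0}^{m-p}y^p\gamma_r\,\phi_p(p+r)\,\phi_{p+r}(p+n).
\]
All functions involved vanish at arguments below $p$, so the claim follows.

\medskip

{\em Step 3: bringing in the service times.} Put $\psi_r(n):=\beta_r^{\,n}\phi_r(n)$, and note that $1=\beta_0\geqslant\beta_1\geqslant\dots\geqslant\beta_m>0$. The $\psi_r$ form a basis. By \eqref{pi} we have $\pi_{nr}=\pi_{rr}\beta_r^{-r}\psi_r(n)$, and hence
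\[
\iota=\sum_{r=1}^m\pi_{rr}\beta_r^{-r}\,\psi_r .
\]
It therefore suffices to show that $\iota$ is a nonnegative combination of the $\psi_r$.

Let $\mathcal K_p$ be the convex cone generated by the functions $n\mapsto\beta_p^{\,n}\phi_r(n)$, $r=p,\ldots,m$. The generator with $r=p$ is $\psi_p$. A generator with $r>p$ equals
\[
\beta_{p+1}^{\,n}\cdot(\beta_p/\beta_{p+1})^n\phi_r(n),
\]
which lies in $\mathcal K_{p+1}$ by Step 2. So, for $p<m$, each element of $\mathcal K_p$ is a nonnegative multiple of $\psi_p$ plus an element of $\mathcal K_{p+1}$. By Step 1, $\iota\in\mathcal K_0$, while $\mathcal K_m$ is generated by $\psi_m$. Hence all $\pi_{nr}\geqslant0$, and $({\rm M}_\infty)$ holds.

\medskip

Replacing $\lambda_n$ by $\lambda_n+\theta n$ gives each customer an additional exponential clock of rate $\theta\geqslant0$. This changes only $a_1$, so the conclusion persists.

Conversely, let the $a_j$ with $j\geqslant2$ have arbitrary signs, and suppose that for every $\theta\geqslant0$ the modified rates have $({\rm E}_s)$ for all $s$. For large $\theta$ these rates are strictly increasing. For any strictly increasing rates and $r\geqslant1$,
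\begin{equation}\label{lim}
\lambda_r^{-s}(A^s\iota)(r)=\sum_{p\leqslant r}c_p(\iota)\,(\lambda_p/\lambda_r)^s\phi_p(r)\longrightarrow c_r(\iota),\qquad s\to\infty.
\end{equation}
By Proposition \ref{prop:nec}, the modified rates thus satisfy $c_r(\iota)\geqslant0$. Now let $\theta\to\infty$ in \eqref{c}. The $d_{ti}$ do not depend on $\theta$, while the factor on the left grows like $(r-i)\theta$. Downward induction gives $c_r(e_i)=O(1/\theta)$ for $1\leqslant i<r$. For $r\geqslant2$, the equation with $i=1$ then reads
\[
0\leqslant\big(\lambda_r-\lambda_1+(r-1)\theta\big)\,c_r(\iota)=a_r+O(1/\theta).
\]
Hence $a_r\geqslant0$. We have proved our second main result.

\begin{theorem}\label{thm:all}
In model {\rm(D)} the following are equivalent:
\begin{itemize}
\item[\rm(i)] the coefficients $a_1,\ldots,a_m$ in \eqref{a} are nonnegative;
\item[\rm(ii)] for every $\theta\geqslant0$, the rates $\lambda_n+\theta n$ have property $({\rm M}_\infty)$;
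\item[\rm(iii)] for every $\theta\geqslant0$, the rates $\lambda_n+\theta n$ have property $({\rm E}_s)$ for all $s\in\mathbb N$.
\end{itemize}
Under {\rm(i)}, the expected total waiting time is given by \eqref{PK}, and all weights $\pi_{nr}$ are nonnegative.
\end{theorem}

\begin{remark}
The converse needs the parameter $\theta$. For $(\lambda_1,\lambda_2,\lambda_3)=(2,6,11)$ we have $a_3=-1$. Yet $\pi_{21}=\frac32\beta_1<2$ and, using $\beta_2\leqslant\beta_1\leqslant1$,
\[
\pi_{31}+\pi_{32}=\tfrac{11}6\beta_1^2+\tfrac{11}5\beta_2\big(2-\tfrac32\beta_1\big)\leqslant\tfrac{22}5\beta_1-\tfrac{22}{15}\beta_1^2\leqslant\tfrac{44}{15}<3.
\]
So all weights are nonnegative, and $({\rm M}_\infty)$ holds.

No such parameter is needed among strictly increasing rates with $\lambda_n\leqslant n\lambda_1$ for all $n$. If these are not linear, let $r$ be the first index with $\lambda_r<r\lambda_1$. Then $a_j=0$ for $1<j<r$, and $a_r<0$, so \eqref{c} gives $c_r(\iota)<0$. By \eqref{lim} and Proposition \ref{prop:nec}, property $({\rm E}_s)$ fails for all large $s$.\hfill$\Diamond$
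\end{remark}

\section{Independent arrival times}\label{sec:iid}

In model (I) we can settle each $s\in\mathbb N$ separately. First suppose that $({\rm E}_s)$ holds. We have $w_{11}(B)=\E\,h(B)$ with $h(x)=x-\int_0^xG(y)\dd y$. By \eqref{test} and \eqref{test2}, $\nabla_\delta^{s+1}h\geqslant0$ for all $\delta>0$. The smoothed function $h_\varepsilon$ inherits this inequality, so $(-1)^sG_\varepsilon^{(s)}\geqslant0$. Because $G$ vanishes at infinity, so do $G_\varepsilon$ and all its derivatives. Repeated integration from infinity gives $(-1)^lG_\varepsilon^{(l)}\geqslant0$ for all $l\leqslant s$. Thus $G_\varepsilon$ is $s$-monotone, and so is its limit $G$.

Conversely, let $G$ be $s$-monotone. Its residual tails are then $s$-monotone as well, so by Lemma \ref{lem:red} it suffices to show that $u_n$ is $s$-monotone. Label the customers $1,\ldots,n$, with independent arrival epochs $\tau_1,\ldots,\tau_n$. Since the service times are i.i.d., we may attach them to the labels, and we condition on their values $y_1,\ldots,y_n$. Let $p_j(x)$ be the probability that customer $j$ is not served in the busy period started by an amount of work $x$. It is enough to prove that
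\begin{equation}\label{goal}
\nabla_{\delta_1}\cdots\nabla_{\delta_l}\,p_j(x)\geqslant0,\qquad1\leqslant l\leqslant s.
\end{equation}

A customer joins the busy period once the total work collected in it reaches that customer's arrival epoch. This makes the busy period an instance of the threshold model for the spread of influence. In that setting, preservation of alternating differences was proved for order two by Mossel and Roch \cite{MoR}, conjectured for all orders in \cite{CLSSZ}, and proved by W.~Chen \cite{Chen}. Inequality \eqref{goal} is a case of that theorem. For completeness we verify it, using signed measures and a decision tree as in \cite{Chen}.

Regard customer $i$ as a vertex of weight $y_i$, and add vertices $o_0,o_1,\ldots,o_l$ with weights $x,\delta_1,\ldots,\delta_l$. Let $V$ be the set of all vertices, and let $y(C)$ be the weight of $C\subseteq V$. By M\"obius inversion, for each customer $i$ there is a signed measure $\mu_i$ on the subsets $D_i$ of $V\setminus\{i\}$ with
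\[
\mu_i\{D_i\cap C=\emptyset\}=G(y(C)),\qquad C\subseteq V\setminus\{i\}.
\]
It has total mass $G(0)=1$. Let $\mu$ be the product of these measures, and draw an arc $v\to i$ when $v\in D_i$. Let $R_r$ be the set of customers that can be reached from $o_r$.

Fix $J\subseteq\{1,\ldots,l\}$. Put $U_{-1}=\emptyset$ and $U_0=\{o_0\}\cup\{o_r:r\in J\}$, and compare the recursions
\[
U_{t+1}=U_t\cup\{i:\tau_i\leqslant y(U_t)\}\qquad\text{and}\qquad U_{t+1}=U_t\cup\{i:D_i\cap U_t\ne\emptyset\}.
\]
The first collects the customers of the busy period started by the work $y(U_0)$. The second collects the customers reachable from $U_0$. The probability of a given trajectory under the first recursion equals its $\mu$-mass under the second. Indeed, both are products with a factor $G(y(U_{t-1}))-G(y(U_t))$ for each customer in $U_{t+1}\setminus U_t$, and a factor $G(y(U_\infty))$ for each customer outside the final set $U_\infty$. Hence
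\[
p_j\Big(x+\sum_{r\in J}\delta_r\Big)=\mu\big\{j\notin R_r\text{ for all }r\in J\cup\{0\}\big\}.
\]
By inclusion--exclusion, the left-hand side of \eqref{goal} equals
\begin{equation}\label{event}
\mu\{j\notin R_0,\ j\in R_1\cap\dots\cap R_l\}.
\end{equation}

We decide this event by inspecting arcs one at a time, according to a fixed rule. First search from $o_0$, which reveals $R_0$. Then carry out a separate search from each of $o_1,\ldots,o_l$, ignoring the customers in $R_0$. This is sufficient, because a path to a customer outside $R_0$ cannot visit $R_0$. Within a search, inspect only arcs from a vertex already reached in that search to a customer not yet reached in it. Each search then finds at most one present arc into any customer. Altogether, one present arc is found into each customer in $R_0$, and at most $l$ into each other customer.

The possible records of this procedure partition the event in \eqref{event} into product sets
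\[
\bigcap_{i=1}^n\{D_i\supseteq P_i,\ D_i\cap C_i=\emptyset\},\qquad|P_i|\leqslant l .
\]
By inclusion--exclusion, the $i$-th factor has mass $\big(\prod_{v\in P_i}\nabla_{y(\{v\})}\big)G$ evaluated at $y(C_i)$. This is nonnegative because $G$ is $s$-monotone. So \eqref{goal} holds, and we arrive at our third main result.

\begin{theorem}\label{thm:iid}
In model {\rm(I)}, for any $s,m\in\mathbb N$, each of $({\rm E}_s)$ and $({\rm M}_s)$ is equivalent to $G$ being $s$-monotone. If $G$ is completely monotone, then $({\rm M}_\infty)$ holds.
\end{theorem}

The last assertion follows from Lemma \ref{lem:red}, since \eqref{goal} then holds for all $l$. For $s=2$, the condition says that the arrival epochs have a nonincreasing density on $(0,\infty)$.

\section{Special cases}\label{sec:spec}

We start with $\lambda_n=n\lambda$, to which all three theorems apply. Here the weights have a probabilistic meaning. Take $n$ vertices with independent marks $B_1,\ldots,B_n$ distributed as $B$. Given the marks, draw each arc $i\to j$ independently with probability $1-\e^{-\lambda B_i}$. Let $L_n$ be the number of vertices from which vertex $1$ can be reached, itself included. A set containing vertex $1$ is the set of these vertices precisely when all its members reach vertex $1$ within it and no arc enters it. Hence
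\[
\P(L_n=r)=\binom{n-1}{r-1}\,\P(L_r=r)\,\beta(r\lambda)^{n-r}.
\]
So $n\,\P(L_n=r)$ solves \eqref{pi}, and \eqref{PK} gives the identity below. Its case $m=2$ reads $w_{02}(B)=\chi_B(\lambda)$. Together with \eqref{chi} and Theorem \ref{thm:all}, this shows that pools of two customers decide the comparison.

\begin{proposition}
Let $\lambda_n=n\lambda$, and let $B$ and $\tilde B$ have finite means. Then
\begin{equation}\label{PK2}
w_{0m}(B)=\sum_{n=1}^{m-1}n\,\E\big[\chi_B(\lambda L_n)\big].
\end{equation}
If $w_{02}(B)\leqslant w_{02}(\tilde B)$ for all $\lambda>0$, then $w_{km}(B)\leqslant w_{km}(\tilde B)$ for all $k$, $m$ and $\lambda>0$.
\end{proposition}

Identity \eqref{PK2} is a finite-pool counterpart of the Pollaczek--Khinchine mean-value formula. We have $\chi_B(\alpha)\leqslant\alpha\,\E B^2/2$. If $n\lambda\,\E B<1$, counting paths gives $\E L_n\leqslant1/(1-n\lambda\,\E B)$. The $n$-th term of \eqref{PK2} is then at most
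\[
\frac{n\lambda\,\E B^2}{2(1-n\lambda\,\E B)},
\]
which is the stationary M/G/1 mean waiting time at arrival rate $n\lambda$. The identity itself requires neither stability nor a second moment. In epidemic theory $L_n$ is the size of a {\em susceptibility set} \cite{BN}. In that theory, triangular systems like \eqref{pi} with linear rates, and comparisons of final sizes through the transform of the infectious period, are well known \cite{Ball,Kuu,LP}.

As an illustration, take $k=0$, $m=3$, $\lambda=1$, $\E B=1$ and $\E B^2=2$. Then
\begin{equation}\label{three}
w_{03}(B)=\big(1+2\beta(1)\big)\chi_B(1)+2\big(1-\beta(1)\big)\chi_B(2).
\end{equation}
The sharp bounds of Remark \ref{rem:unb} are approximately $1.356$ and $1.865$, while exponential service times give $5/3$.

\begin{remark}
Let $\varrho_h:=\P(W_h=0)$. For $j>k$, \cite[Section 4]{BKM} gives
\[
\E\,W_j=(j-1)\E B-\sum_{h=k+1}^j\frac{1-\varrho_h}{\lambda_{k+m+1-h}}.
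\]
Its derivation from Lindley's recursion is not affected by an atom of $B$ at $0$. For $\lambda_n=n\lambda$, summation over $j$ yields
\[
w_{km}(B)=\binom{k+m}2\E B-\frac1\lambda\sum_{h=k+1}^{k+m}(1-\varrho_h).
\]
So $\overline B$, which maximizes the expected total waiting time, {\em minimizes} the expected number of arrivals who have to wait. Whitt \cite{W2} found a similar effect in a stationary queue with hyperexponential interarrival times.\hfill$\Diamond$
\end{remark}

\begin{remark}
The theorems do not extend to the waiting time of an individual customer. For $k=0$, $m=3$ and $\lambda_n=n$ we have $\E\,W_2=\chi_B(2)$. Formula \eqref{three}, which holds for every $B$, then gives
\[
\E\,W_3=\big(1+2\beta(1)\big)\chi_B(1)+\big(1-2\beta(1)\big)\chi_B(2).
\]
Take $s=2$ and $x=0$ in \eqref{test}, so that $X_{\rm ev}=\overline B$ and $X_{\rm od}=\underline B$. Their values of $\chi(\alpha)$ differ by $\alpha^2\delta^3/4+O(\delta^4)$, so their values of $\E\,W_3$ differ by $-\delta^3/4+O(\delta^4)$. For small $\delta$ the last customer is better off under the distribution that is worst for the group.\hfill$\Diamond$
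\end{remark}

Next let $\lambda_n=\lambda$ for $n\geqslant1$, so that we observe an ordinary M/G/1 queue up to its $m$-th arrival. Theorem \ref{thm:two} solves the two-moment problem for the total waiting time, at every load and for every initial number of customers. On the other hand $(\e^{-tA}\iota)(2)=(2+\lambda t)\e^{-\lambda t}$, so that $(A^s\iota)(2)=(2-s)\lambda^s$. By Proposition \ref{prop:nec}, property $({\rm E}_s)$ fails for every $s\geqslant3$ as soon as $m\geqslant2$. The two special cases of \cite{BKM} thus behave alike for two moments, and differently from three moments on.

Other rates covered by Theorem \ref{thm:all} are $\lambda_n=\lambda n^d$ with $d\in\mathbb N$, and $\lambda_n=\lambda(q^n-1)$ with $q>1$. Finally, in model (I) take $G(t)=\max(1-t,0)^d$ with $d\in\mathbb N$. This function is $s$-monotone precisely when $s\leqslant d+1$. By Theorem \ref{thm:iid}, property $({\rm E}_s)$ holds up to two moments for uniform arrival epochs, up to three for a linearly decreasing density, and in general up to exactly $d+1$.

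\end{document}
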